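# Limits of triangle and other local inequalities for the quadratic linear ordering problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The facet-defining triangle inequalities of the quadratic linear ordering polytope have recently been classified. They involve four, five, or six distinct indices. We determine how much can be gained by continuing to any number $d$ of indices, where the gap of a relaxation is measured relative to the range of the objective and in the worst case over all real rewards. For $n$ items, all valid inequalities with at most $d$ indices together leave a gap of $(n/d)^{3/2}$. With the standard semidefinite constraint, they leave a gap of $\min\{n,(n/d)^{3/2}\}$. Both expressions are tight up to polylogarithmic factors in $n$. The basic semidefinite relaxation has gap $\Theta(n)$. This order does not change if one adds all valid inequalities with up to $n^{1/3}/\log^{7/3}n$ indices and any fixed list of $2^n$ further valid inequalities.

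**Keywords** Linear ordering · Binary quadratic programming · Integrality gap · Semidefinite programming · Polyhedral combinatorics

**Mathematics Subject Classification** 90C20 · 90C22 · 90C27 · 90C57

## 1 Introduction

An instance of the *quadratic linear ordering problem* (QLOP) consists of the items $[n]:=\{1,\dots,n\}$ and of real rewards. Some rewards are paid when one item precedes another, and the others are paid when two such precedences hold together. The task is to find a permutation of maximum total reward. The model is used for crossing minimization [1], for facility layout and linear arrangement [2], and for the cutwidth of graphs [3].

Exact methods rely on relaxations of the polytope $P^n_{\mathrm{QLO}}$ introduced by Buchheim, Wiegele and Zheng [1]. Its study has advanced by the number of distinct indices in an inequality. DeVries [4] described all facets with at most four indices. Mallach [5] identified all facet-defining triangle inequalities, which have up to six. The natural next step is to proceed to seven or more indices. To our knowledge, it has not been determined how strong the resulting relaxations can be for general rewards.

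In this paper, we answer this question for every number $d$ of indices, up to polylogarithmic factors. We measure bounds and optimal values from the value of the worst permutation, and take the worst case over all real rewards. The gap is then about $(n/d)^{3/2}$ for linear relaxations and about $\min\{n,(n/d)^{3/2}\}$ for semidefinite ones. So there is a threshold at $d\approx n^{1/3}$. Below it, even a complete description of $P^d_{\mathrm{QLO}}$ improves the semidefinite gap $\Theta(n)$ only by a constant factor. Above it, the semidefinite constraint improves the linear gap only by a polylogarithmic factor.

For the triangle inequalities themselves, the gaps are $\Theta(n^{3/2})$ and $\Theta(n)$, the same as without them. Our lower bound also covers fixed lists of inequalities with arbitrarily many indices. It shows that a bounded gap in the natural variables requires $2^{\Omega(n^3)}$ inequalities, even in the presence of the semidefinite constraint.

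Section 2 defines the relaxations and discusses earlier results. Section 3 collects tools and relates the coefficients of an objective to its values. The lower and upper bounds are proved in Sect. 4, and Sect. 5 concludes.

## 2 Related work

We use the $\pm1$ form of the formulation in [1], which is affinely equivalent to the binary one. Throughout, $n\ge4$ and $I_2:=\{(i,j):1\le i<j\le n\}$. For a permutation $\sigma$, let $s(\sigma)_{ij}:=\operatorname{sign}(\sigma(j)-\sigma(i))$. A point $z=(s,Z)$ consists of a vector $s\in\mathbb R^{I_2}$ and a symmetric $I_2\times I_2$ matrix $Z$ with unit diagonal. Then

$$P=P^n_{\mathrm{QLO}}:=\operatorname{conv}\{(s(\sigma),\,s(\sigma)s(\sigma)^T):\sigma\text{ a permutation of }[n]\}.$$

We extend $s_{ij}$ and $Z_{ijk\ell}$ to all indices by antisymmetry in $(i,j)$ and in $(k,\ell)$. The equations of [1] read

$$Z_{ijik}+Z_{jijk}+Z_{kikj}=1\qquad\text{for all distinct }i,j,k\in[n].\tag{1}$$

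The basic linear relaxation $L^n$ consists of (1) and the standard linearization

$$1+a s_e+a's_{e'}+aa'Z_{ee'}\ge0\qquad\text{for all distinct }e,e'\in I_2\text{ and }a,a'\in\{-1,1\}.$$

The basic semidefinite relaxation $S^n$ consists of (1) and $Z\succeq ss^T$. In both, all variables lie in $[-1,1]$.

For $4\le d\le n$, let $L^n_d$ be the set of points that satisfy every valid inequality for $P$ with at most $d$ distinct indices. Equivalently, the restriction of the point to any $d$ items lies in $P^d_{\mathrm{QLO}}$. Let $S^n_d:=S^n\cap L^n_d$. By the lifting theorem of DeVries [4], the facets of $P^d_{\mathrm{QLO}}$ remain facets of $P$. All triangle inequalities, and hence all odd-cycle inequalities considered in [5], hold on $L^n_6$.

Normalizing the rewards of a QLOP changes the objective by a constant, so we use a measure that is invariant under such shifts. For $R\supseteq P$, define

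$$\operatorname{gap}(R):=\sup_f\frac{\sup_Rf-\min_Pf}{\max_Pf-\min_Pf},$$

where $f$ ranges over the affine functions that are not constant on $P$. This is the ordinary integrality gap for those among them that are nonnegative on all permutations.

Earlier gap and hardness results for general ordering constraints concern the fraction of satisfied constraints, where the ratios are constants [6, 7]. The advantage over a random permutation is closer to our measure. For linear objectives, Charikar, Makarychev and Makarychev [8] relate it to the cut norm by Fourier analysis. For higher arity, Makarychev, Makarychev and Zhou [9] bound it by placing the items randomly in an interval and using a hypercontractive inequality. We use both ideas.

Related questions have been studied for quartic forms on the sphere. There, Bhattiprolu et al. [10] prove a gap of $O(n/q)$ for level $q$ of the sum-of-squares hierarchy, while random forms give $\Omega(\sqrt n)$ at level four. Those relaxations impose symmetries that $S^n$ lacks, and our results do not apply to them. Also on the sphere, Ghosh [11] proves gaps for linear relaxations given by a fixed list of inequalities. Our treatment of such lists is in the same spirit. The use of random Gram matrices to escape a convex hull of product vectors is familiar from entanglement theory [12].

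Our upper bound for $L^n_d$ builds on the estimate of Rudelson and Vershynin [13] for the cut norm of a random submatrix. Alon et al. [14] give additive estimates for dense arrays of higher order. We need a multiplicative statement for arbitrary arrays of order four, which is Theorem 4 below.

## 3 Preparations

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Logarithms are natural, and $h:=\lceil\log_2n\rceil$. The spectral and nuclear norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_*$.

The index positions of an array $T$ of order $q\le4$ are its *modes*. Fixing one index gives a *slice*, and a *box* is a product of index subsets, one per mode. We write $\|T\|_1$ and $\|T\|_F$ for the entrywise $\ell_1$ and $\ell_2$ norms. Viewing $T$ as a multilinear form, we put

$$\|T\|_\square:=\max\{|T(u^1,\dots,u^q)|:\|u^a\|_\infty\le1\text{ for all }a\}.$$

Restriction to a box does not increase this norm. Finally, $\mu(T)$ is the sum of the norms $\|\cdot\|_F$ of all slices in all modes.

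We use the following known facts. Random signs are always independent and uniform.

**(F1)** *Khintchine's inequality* [15], applied in each mode. For random sign vectors $\varepsilon^a$, we have $\mathbb E|T(\varepsilon^1,\dots,\varepsilon^q)|\ge2^{-q/2}\|T\|_F$.

**(F2)** *Hypercontractivity* [16, Theorems 9.21 and 9.22]. A polynomial $p$ of degree at most $k$ in random signs satisfies $\|p\|_{L_t}\le t^{k/2}\|p\|_{L_2}$ for $t\ge2$, and $\|p\|_{L_2}\le3^k\|p\|_{L_1}$.

**(F3)** *Matrix deviation* [17, Theorem 1.4]. Let $\Gamma$ be a standard Gaussian matrix with $r$ rows, let $g$ be a standard Gaussian vector, and let $\mathcal T$ be a bounded set. With probability at least $1-\exp(-t^2)$,

$$\sup_{v\in\mathcal T}\big|\|\Gamma v\|_2-\sqrt r\|v\|_2\big|\lesssim\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle+t\sup_{v\in\mathcal T}\|v\|_2.$$

**(F4)** *Gaussian quadratic forms* [18, Example 2.12]. If $M$ is symmetric with zero diagonal, then $g^TMg\lesssim\sqrt t\|M\|_F+t\|M\|$ with probability at least $1-\exp(-t)$.

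**(F5)** *Grothendieck's factorization* [19, Sect. 2]. For every matrix $M$ there are probability vectors $\alpha,\beta$ such that, for all $v,w$,

$$|v^TMw|\lesssim\|M\|_\square\Big(\sum_k\alpha_kv_k^2\Big)^{1/2}\Big(\sum_\ell\beta_\ell w_\ell^2\Big)^{1/2}.$$

**(F6)** *Matrix Bernstein inequality* [20, Theorem 6.1.1]. Let the $\xi_i$ be independent *$\delta$-sparse signs*, that is, $\pm1$ with probability $\delta/2$ each and $0$ otherwise. Let the $M_i$ be matrices of a common format with at most $N^2$ rows and columns, $N\ge2$. Let $v$ be the larger of the spectral norms of their horizontal and their vertical concatenation. Then

$$\mathbb E\Big\|\sum_i\xi_iM_i\Big\|\lesssim\sqrt{\delta\log N}\,v+\log N\,\max_i\|M_i\|.$$

If we insert random signs in all modes of $T$ but one, the resulting vector has $\ell_1$ norm at most $\|T\|_\square$. For side lengths at most $n$, (F1) and the Cauchy–Schwarz inequality therefore give the classical estimates

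$$\mu(T)\lesssim\|T\|_\square\qquad\text{and}\qquad\|T\|_1\lesssim n^{(q-1)/2}\|T\|_\square.\tag{2}$$

The next observation uses the halving argument of Fernandez de la Vega [21].

**Observation 1** *(a) For a standard Gaussian vector $g\in\mathbb R^{I_2}$, we have $\mathbb E\max_\sigma\langle g,s(\sigma)\rangle\lesssim n^{3/2}$. (b) As an $n\times n$ matrix, $s(\sigma)$ is a sum of $2h$ convex combinations of matrices $uv^T$ with $u,v\in[-1,1]^n$.*

*Proof* Write each number $\sigma(i)-1$ with $h$ binary digits, the most significant first. Then $s(\sigma)=\sum_{a=1}^hs^{(a)}$, where $s^{(a)}$ retains the pairs that first differ in digit $a$.

As $\sigma$ varies, $s^{(a)}$ takes at most $2^{an}$ values. Each has at most $n^22^{-a}$ nonzero entries in $I_2$. The usual bound on a maximum of Gaussians gives $\mathbb E\max_\sigma\langle g,s^{(a)}\rangle\lesssim n2^{-a/2}\sqrt{an}$. Summing over $a$ proves (a).

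For (b), give every prefix of length $a-1$ a random sign. Let $u_i$ be the sign of the prefix of item $i$ if its digit $a$ is $0$, and let $u_i=0$ otherwise. Define $v_i$ likewise for the digit $1$. Then $s^{(a)}=\mathbb E[uv^T]+\mathbb E[(-v)u^T]$. $\square$

Let $z^\circ=(0,Z^\circ)$ be the average of the vertices of $P$. We have $Z^\circ_{ijik}=1/3$ for distinct $i,j,k$, and $Z^\circ$ vanishes on disjoint pairs. If $D$ is the signed incidence matrix of the complete graph on $[n]$, this means

$$Z^\circ=\tfrac13(I+D^TD)\succeq\tfrac13I.\tag{3}$$

On the solutions of (1), every affine function can be written as

$$f(z)=f(z^\circ)+\sum_{i,j}A_{ij}s_{ij}+\sum_{i,j,k}B_{ijk}Z_{ijik}+\sum_{i,j,k,\ell}Q_{ijk\ell}Z_{ijk\ell}.\tag{4}$$

Here $A,B,Q$ vanish unless their indices are distinct, and they have the symmetries of the variables they multiply. By subtracting multiples of (1), we also ensure $B_{ijk}+B_{jik}+B_{kij}=0$. Let $\bar Q$ be the restriction of $Q$ to $I_2\times I_2$, viewed as a symmetric matrix. We put

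$$\Delta(f):=\max_Pf-\min_Pf,\qquad\Delta^+(f):=\max_Pf-f(z^\circ).$$

To recover the coefficients in (4), we evaluate $f$ on biased random permutations. Give each item $i$ a *type* $a(i)\in\{1,2,3,4\}$, and let

$$\varphi_1(t)=\cos2\pi t,\quad\varphi_2(t)=\sin2\pi t,\quad\varphi_3(t)=\cos4\pi t,\quad\varphi_4(t)=\sin4\pi t.$$

For $u\in[-1,1]^n$, draw $t_i\in[0,1]$ independently with density $1+u_i\varphi_{a(i)}$, and rank the items by increasing $t_i$. Define $p(u):=\mathbb Ef-f(z^\circ)$. This is a multilinear polynomial of degree at most four with $p(0)=0$, and

$$|p(u)|\le\Delta(f),\qquad p(u)\le\Delta^+(f)\qquad\text{for all }u\in[-1,1]^n.\tag{5}$$

Let $\hat p(U)$ be the coefficient of $\prod_{i\in U}u_i$.

**Lemma 1** *The coefficients of $p$ have the following properties.*

1. *If $i,j$ have types $1,2$, then $\hat p(\{i,j\})=A_{ij}/\pi$.*
2. *If distinct items $i,j,k$ have types $3,1,1$, then $\hat p(\{i,j,k\})=-3B_{ijk}/(4\pi^2)$.*
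3. *If $i,j,k,\ell$ have types $1,2,3,4$, then $\hat p(\{i,j,k,\ell\})=Q_{ijk\ell}/\pi^2$.*
4. *If $\hat p(U)\ne0$, then $U$ has at most two items of type 4. If it has two and $|U|=4$, then the other two have type 3.*

*Proof* For $U\neq\emptyset$, the coefficient $\hat p(U)$ is the integral of $f\prod_{i\in U}\varphi_{a(i)}(t_i)$ over $[0,1]^n$. A variable contributes only if its indices include $U$. With $\Phi_a(t):=\int_0^t\varphi_a$, let

$$\omega_{ab}:=\iint\operatorname{sign}(t'-t)\varphi_a(t)\varphi_b(t')\,dt\,dt'=2\int_0^1\Phi_a\varphi_b.$$

The only nonzero values are $\omega_{12}=-\omega_{21}=1/(2\pi)$ and $\omega_{34}=-\omega_{43}=1/(4\pi)$.

For part 1, the reflection $t\mapsto1-t$ of all coordinates preserves the $Z$-variables and $\varphi_1$, and it negates $\varphi_2$. So only the term $2A_{ij}\omega_{12}$ remains.

For part 2, first consider a variable with a fourth index. Integrating over that index leaves a factor $\pm(1-2t)$ in the coordinate of its partner. This factor is orthogonal to $\varphi_1$ and $\varphi_3$, so the variable contributes nothing. Now let $\beta_i,\beta_j,\beta_k$ be the integrals belonging to the three terms of (1). Then $\beta_i=\int\varphi_3(2\Phi_1)^2=-1/(4\pi^2)$. Symmetry gives $\beta_j=\beta_k$, and (1) gives $\beta_i+\beta_j+\beta_k=0$. The coefficient is thus $2(\beta_iB_{ijk}+\beta_jB_{jik}+\beta_kB_{kij})=3\beta_iB_{ijk}$.

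For part 3, only the pairing $\{i,j\},\{k,\ell\}$ contributes, and it gives $8Q_{ijk\ell}\omega_{12}\omega_{34}$.

For part 4, suppose that $U$ has three items of type 4. A variable with four distinct indices pairs two of them, which gives a factor $\omega_{44}=0$. For the variables with three distinct indices, the three integrals are equal and sum to zero by (1). The last assertion holds because $\omega_{a4}\ne0$ only for $a=3$. $\square$

For a partition $V=(V_1,\dots,V_q)$ of $[n]$, let $T^V$ be the restriction of $T$ to $V_1\times\dots\times V_q$, padded with zeros. If $T$ vanishes on repeated indices and the items choose their classes independently and uniformly, then

$$T=q^q\,\mathbb E\,T^V.\tag{6}$$

**Lemma 2** *The arrays in (4) satisfy $\|A\|_\square+\|B\|_\square+\|Q\|_\square\lesssim\Delta(f)$.*

*Proof* Let $T$ be $A$, $B$, or $Q$, and let $q$ be its order. Fix a partition $V$, and give its classes the types in part 1, 2, or 3 of Lemma 1, respectively. Given $u^1,\dots,u^q\in[-1,1]^n$, set $u_i:=\theta_au^a_i$ for $i\in V_a$.

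Then $p(u)$ is a polynomial of degree at most four in $\theta$, bounded by $\Delta(f)$ on $[-1,1]^q$. These polynomials form a space of bounded dimension, so each coefficient is $O(\Delta(f))$. By Lemma 1, the coefficient of $\theta_1\cdots\theta_q$ is a fixed nonzero multiple of $T^V(u^1,\dots,u^q)$. Hence $\|T^V\|_\square\lesssim\Delta(f)$, and (6) completes the proof. $\square$

## 4 Worst-case strength of inequalities with few distinct indices

We begin with the lower bounds. They require a point that satisfies all inequalities of $P^d_{\mathrm{QLO}}$, although these inequalities are not known. The following theorem makes this possible. It shows that every valid inequality has a large slack at $z^\circ$ compared with its coefficients on disjoint pairs. The rescaling in its proof is related to the rounding of Charikar and Wirth [22].

**Theorem 1** *For $n\ge4$, every affine function $f$ on $P^n_{\mathrm{QLO}}$ satisfies*

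$$\|\bar Q\|_F\lesssim\Delta^+(f)\qquad\text{and}\qquad\|\bar Q\|_*\lesssim\sqrt n\,\log^3n\;\Delta^+(f).$$

*Proof* Write $\Delta^+:=\Delta^+(f)$. Fix a partition $V_1,\dots,V_4$, give the items of $V_a$ type $a$, and view $Q^V$ as a matrix with rows $V_1\times V_2$ and columns $V_3\times V_4$. By (6), and since neither norm increases on passing to a submatrix, it suffices to prove both bounds for $Q^V$.

If all $u_i$ are random signs, then $\Delta^+-p(u)$ is nonnegative and has mean $\Delta^+$. By (F2), its $L_2$ norm is at most $81\Delta^+$. Parseval's identity and part 3 of Lemma 1 give the first bound.

For the second bound, choose a matrix $O$ with $\|O\|\le1$ and $\langle Q^V,O\rangle=\|Q^V\|_*$. Let $u_i$, $i\notin V_4$, be random signs, and let $\varepsilon$ be a further random sign vector indexed by $V_3\times V_4$. Define

$$y:=(u_iu_j)_{(i,j)\in V_1\times V_2},\qquad w:=O^Ty+(I-O^TO)^{1/2}\varepsilon,$$

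$$u_\ell:=n^{-1/2}\sum_{k\in V_3}u_kw_{k\ell}\qquad\text{for }\ell\in V_4.$$

Then $\mathbb E[yw^T]=O$ and $\mathbb E[ww^T]=I$, and $w$ is independent of the signs in $V_3$. We compute the means of the monomials that occur in $p$. By part 4 of Lemma 1, there are three cases.

- A monomial without an item of $V_4$ has mean zero.
- Suppose that it has exactly one item $\ell\in V_4$. The variable $u_\ell$ is a linear combination of products $u_iu_ju_k$ with $(i,j,k)\in V_1\times V_2\times V_3$ and of products that contain an entry of $\varepsilon$. So the monomial $u_iu_ju_ku_\ell$ has mean $O_{ij,k\ell}/\sqrt n$, and all others have mean zero.
- Suppose that it has two items $\ell,\ell'\in V_4$. The product $u_\ell u_{\ell'}$ is unchanged if we negate all signs in $V_3$, or those in $V_1$ together with $\varepsilon$, or those in $V_2$ together with $\varepsilon$. So a monomial of degree three has mean zero. In degree two or four, all remaining items lie in $V_3$. Conditioning on the signs in $V_3$ and using $\mathbb E[w_{k\ell}w_{k'\ell'}]=0$ again gives mean zero.

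Together with part 3 of Lemma 1, this yields

$$\mathbb E\,p(u)=\frac{\|Q^V\|_*}{\pi^2\sqrt n}.\tag{7}$$

The vector $u$ may lie outside the cube. Let $\kappa:=\max\{1,\max_{\ell\in V_4}|u_\ell|\}$, and split $p=p_0+p_1+p_2$ by the degree in the variables of $V_4$. Apply (5) after multiplying these variables by $0$, by $1/\kappa$, and by $-1/\kappa$. We obtain $p_0\le\Delta^+$ and $p_0+|p_1|/\kappa+p_2/\kappa^2\le\Delta^+$. Therefore

$$p_1+p_2\le\kappa|p_1|+p_2\le\kappa^2(\Delta^+-p_0).$$

Since $\mathbb Ep_0=0$, (F2) gives $\|\Delta^+-p_0\|_{L_2}\le81\Delta^+$. Each $u_\ell$ has degree at most three and $L_2$ norm at most one. So (F2) with $t=4+\log n$ gives $\|\kappa\|_{L_4}\le(n+1)^{1/t}t^{3/2}\lesssim\log^{3/2}n$. By the Cauchy–Schwarz inequality, $\mathbb Ep(u)\lesssim\log^3n\;\Delta^+$. Comparison with (7) proves the second bound. $\square$

We now construct the instances. Their objective is a sum of squares of random linear forms in $s$. The fractional point moves away from $z^\circ$ only in variables with four distinct indices, so it satisfies (1) automatically.

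**Theorem 2** *Let $4\le d\le n$ and $m\ge0$. Let $H$ be the solution set of at most $2^m$ valid inequalities for $P$, and put $\rho:=d^3\log^7n+m$. Then*

$$\operatorname{gap}(L^n_d\cap H)\gtrsim\frac{n^{3/2}}{\sqrt\rho},\qquad\operatorname{gap}(S^n_d\cap H)\gtrsim\frac{n^{3/2}}{\sqrt{n+\rho}},\qquad\operatorname{gap}(L^n_d)\gtrsim\frac{n^{3/2}}{d^{5/2}\log^3d}.$$

*Proof* For a symmetric $I_2\times I_2$ matrix $M$, let $M_U$ be its restriction to the pairs inside $U\subseteq[n]$. Let $M_{(i)}$ be its restriction to the pairs that contain $i$. Both are padded with zeros. The map

$$\Pi(M):=M-\sum_iM_{(i)}+\operatorname{Diag}(M)$$

keeps the entries on disjoint pairs and sets all others to zero. Every pair contains two items, so $\|\sum_iM_{(i)}\|\le2\max_i\|M_{(i)}\|$. In particular, $\|\Pi(M)\|\le4\|M\|$.

Let $r:=\lceil n+\rho\rceil$, and let $\Gamma$ be a standard Gaussian matrix with $r$ rows and with columns indexed by $I_2$. Define

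$$G:=\Gamma^T\Gamma/r,\qquad X:=\sqrt r\,\Pi(G),\qquad f(s,Z):=\sqrt r\,\langle G,Z\rangle.$$

We claim that the following properties hold together with positive probability:

- (a) $\|X\|_1\gtrsim n^4$, and hence $\|X\|_F^2\gtrsim n^4$.
- (b) $\|X_U\|\lesssim d\sqrt{\log n}$ for all $U$ with $|U|=d$.
- (c) The smallest eigenvalue of $X$ is at least $-O(\sqrt r)$.
- (d) $\langle\bar Q,X\rangle\lesssim\sqrt\rho\,\|\bar Q\|_F$ for the matrix $\bar Q$ of every inequality defining $H$.
- (e) $\Delta(f)\lesssim n^{5/2}$.

For (a), an entry on disjoint pairs is distributed as $\langle g,g'\rangle/\sqrt r$ with independent standard Gaussian $g,g'\in\mathbb R^r$. Conditioning on $g'$ and using $\mathbb E[r/\|g'\|_2^2]=r/(r-2)\le2$ shows that its density is at most one. So its absolute value is below $1/20$ with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ this happens for at most half of these $\binom n2\binom{n-2}2$ entries.

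For (b), apply (F3) to the unit vectors supported on the pairs inside $U$, with $t=\sqrt{2d\log n}$. Since $r\ge d^2\log n$, this gives $\|(G-I)_U\|\lesssim d\sqrt{(\log n)/r}$. Now use $X_U=\sqrt r\,\Pi((G-I)_U)$.

For (c), apply (F3) to the unit vectors supported on the pairs that contain $i$, with $t=\sqrt{2n}$. Since $r\ge n$, this gives $\|G_{(i)}\|\lesssim1$. The claim follows because $G$ and $\operatorname{Diag}(G)$ are positive semidefinite.

For (d), we have $\langle\bar Q,X\rangle=r^{-1/2}\sum_\gamma\gamma^T\bar Q\gamma$, where $\gamma$ runs over the rows of $\Gamma$. Apply (F4) to the block diagonal matrix with $r$ copies of $\bar Q$, with $t=m+3\le\rho\le r$.

For (e), use (F3) with $t=2$ and Observation 1(a). They give $\|\Gamma s(\sigma)\|_2=\sqrt{r|I_2|}+O(n^{3/2})$ for all $\sigma$. The value of $\sigma$ is $\|\Gamma s(\sigma)\|_2^2/\sqrt r$, so $\Delta(f)\lesssim n^{5/2}+n^3/\sqrt r\lesssim n^{5/2}$.

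By union bounds, each of (b)–(e) fails with probability at most $1/10$. This proves the claim, and we fix a suitable $\Gamma$. As $X\neq0$, Lemma 2 shows that $f$ is not constant on $P$.

Let $W$ be symmetric and supported on disjoint pairs, and put $z_W:=(0,Z^\circ+W)$. This point satisfies (1). For an affine function $f'$ with matrix $\bar Q$, (4) gives $f'(z_W)=f'(z^\circ)+4\langle\bar Q,W\rangle$. Hence $z_W$ satisfies the inequality $f'\le\max_Pf'$ whenever $4\langle\bar Q,W\rangle\le\Delta^+(f')$. By Theorem 1 for $d$ items and the duality of the nuclear and spectral norms, there is an absolute constant $c_0>0$ such that

$$\max_{|U|=d}\|W_U\|\le\frac{c_0}{\sqrt d\log^3d}\quad\Longrightarrow\quad z_W\in L^n_d.\tag{8}$$

Take $W=\theta X$ with $0<\theta\le c/\sqrt\rho$, where $c$ is a small absolute constant. Then $z_W\in L^n_d$ by (b) and (8). Moreover, $z_W\in H$ by (d) and the first bound of Theorem 1. If also $\theta\le c/\sqrt r$, then $z_W\in S^n$ by (c) and (3). By (a) and (e), every relaxation containing $z_W$ has gap at least

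$$\frac{f(z_W)-f(z^\circ)}{\Delta(f)}=\frac{\langle X,W\rangle}{\Delta(f)}\gtrsim\theta n^{3/2}.$$

The choices $\theta=c/\sqrt\rho$ and $\theta=c/\sqrt r$ prove the first two bounds.

For the third, take $W=\theta\operatorname{sign}(X)$ entrywise. Then $\|W_U\|\le\theta d^2$, so (8) permits $\theta=c_0/(d^{5/2}\log^3d)$. By (a), we again have $\langle X,W\rangle\gtrsim\theta n^4$. $\square$

We turn to the upper bounds. By (4) and Lemma 2, it suffices to bound each of the three sums in (4) in terms of the norm $\|\cdot\|_\square$ of its coefficient array. As in the work of Khot and Naor [23], we insert random signs in all but two modes and apply Grothendieck's theorem to the rest. A *matricization* of an array is a matrix obtained by dividing its modes into row modes and column modes.

**Lemma 3** *Let $T$ have order four and side lengths at most $N$. There are probability vectors $\alpha,\beta$ with entries at least $1/(2N)$ such that the matricizations $(k\,|\,ij\ell)$, $(ik\,|\,j\ell)$, $(jk\,|\,i\ell)$ and $(ijk\,|\,\ell)$ of*

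$$\tilde T_{ijk\ell}:=T_{ijk\ell}/\sqrt{\alpha_k\beta_\ell}$$

*all have spectral norm $O(\|T\|_\square)$.*

*Proof* For sign vectors $\varepsilon,\varepsilon'$, the matrix $T(\varepsilon,\varepsilon',\cdot,\cdot)$ has norm $\|\cdot\|_\square$ at most $\|T\|_\square$. Take its probability vectors from (F5), and let $\bar\alpha,\bar\beta$ be their averages over all $\varepsilon,\varepsilon'$.

Fix one of the four matricizations, and call it $M$ for the array $T$. Split a vector $v$ indexed by its rows into blocks $v_k$, and a vector $w$ indexed by its columns into blocks $w_\ell$. The entries of $v_k$ are indexed by none of $i,j$, by $i$, by $j$, or by $(i,j)$. Associate with them the products $1$, $\varepsilon_i$, $\varepsilon'_j$, or $\varepsilon_i\varepsilon'_j$, respectively.

By (F1), the linear functional that maps each product to its entry has norm at most $2\|v_k\|_2$ on the span of these products in $L_1$. The Hahn–Banach theorem thus gives a function $F_k$ with $|F_k|\le2\|v_k\|_2$ whose inner products with the products are the entries of $v_k$. It depends only on the sign vectors that occur in them. Choose $F'_\ell$ for $w_\ell$ in the same way. Since $F$ and $F'$ depend on different sign vectors,

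$$v^TMw=\mathbb E\,T(\varepsilon,\varepsilon',F,F')\lesssim\|T\|_\square\Big(\sum_k\bar\alpha_k\|v_k\|_2^2\Big)^{1/2}\Big(\sum_\ell\bar\beta_\ell\|w_\ell\|_2^2\Big)^{1/2}.$$

Here we used (F5) for each $\varepsilon,\varepsilon'$ and then the Cauchy–Schwarz inequality. Finally, let $\alpha$ and $\beta$ be the averages of $\bar\alpha$ and $\bar\beta$ with the uniform distributions. $\square$

**Theorem 3** *For $n\ge4$, we have $\operatorname{gap}(L^n)\lesssim n^{3/2}$ and $\operatorname{gap}(S^n)\lesssim n$.*

*Proof* All variables lie in $[-1,1]$. By (2) and Lemma 2, the three sums in (4) are therefore $O(\sqrt n\,\Delta(f))$, $O(n\,\Delta(f))$ and $O(n^{3/2}\Delta(f))$. This proves the first bound.

On $S^n$, we can write $Z_{ijk\ell}=\langle v_{ij},v_{k\ell}\rangle$ with vectors of length at most one. Apply Lemma 3 to $Q$ with its second and third modes exchanged, and sum over the coordinates of these vectors. This gives

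$$\sum Q_{ijk\ell}Z_{ijk\ell}\lesssim\|Q\|_\square\Big(\sum_{i,j}\alpha_j\|v_{ij}\|_2^2\Big)^{1/2}\Big(\sum_{k,\ell}\beta_\ell\|v_{k\ell}\|_2^2\Big)^{1/2}\le n\|Q\|_\square,$$

and Lemma 2 yields the second bound. $\square$

To profit from inequalities with $d$ indices, we split the objective into parts with at most $d$ indices each. The next lemma controls one round of random splitting.

**Lemma 4** *Let $T$ have order four and side lengths at most $N$, where $N\ge2$. Suppose that all its slices have norm $\|\cdot\|_F$ at most $\nu/N$. Form $T'$ by retaining every index of every mode independently with probability $\delta$. Then*

$$\mathbb E\|T'\|_\square\lesssim\delta^3\log N\,\|T\|_\square+\nu\log^2N.$$

*Proof* We first sample a single mode of an arbitrary array $Y$, following [13]. Let $Y_i$ be the slices in this mode, and let $\delta_i$ indicate the retained indices. Let $y$ range over the arguments of the other modes, with entries in $[-1,1]$. Symmetrization and the contraction inequality [24, (4.20)] give

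$$\mathbb E\max_y\sum_i\delta_i|Y_i(y)|\le\delta\|Y\|_\square+2\,\mathbb E\max_y\sum_i\varepsilon_i\delta_i|Y_i(y)|\le\delta\|Y\|_\square+2\,\mathbb E\Big\|\sum_i\xi_iY_i\Big\|_\square,$$

where the $\xi_i=\varepsilon_i\delta_i$ are $\delta$-sparse signs. Applying this to the four modes in turn yields

$$\mathbb E\|T'\|_\square\le\sum_{J\subseteq\{1,2,3,4\}}2^{|J|}\delta^{4-|J|}\,\mathbb E\|T(\xi_J)\|_\square.\tag{9}$$

Here $T(\xi_J)$ arises by inserting independent vectors of $\delta$-sparse signs in the modes of $J$.

The terms with $|J|\le1$ are $O(\delta^3\|T\|_\square)$. For $|J|\ge3$, computing second moments gives $\mathbb E\|T(\xi_J)\|_\square\le\mu(T)\le4\nu$. By symmetry, only $J=\{1,2\}$ remains.

Take $\tilde T$ from Lemma 3, and let $\tilde T_{ij}$ be the matrix $(\tilde T_{ijk\ell})_{k,\ell}$. All slices of $\tilde T$ have norm $\|\cdot\|_F$ at most $2\nu$. Since $\alpha$ and $\beta$ are probability vectors,

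$$\|T(\xi,\xi',\cdot,\cdot)\|_\square\le\Big\|\sum_i\xi_iM_i\Big\|,\qquad\text{where }M_i:=\sum_j\xi'_j\tilde T_{ij}.$$

We apply (F6) for fixed $\xi'$. Its two parameters $v$ and $\max_i\|M_i\|$ depend on $\xi'$, and we bound their means by (F6) again.

The horizontal concatenation of the $M_i$ is $\sum_j\xi'_jM'_j$, where $M'_j$ is the matricization $(k\,|\,i\ell)$ of slice $j$ of $\tilde T$. We have $\|M'_j\|\le2\nu$, and the two concatenations of the $M'_j$ are the matricizations $(k\,|\,ij\ell)$ and $(jk\,|\,i\ell)$. The vertical concatenation of the $M_i$ leads in the same way to $(ik\,|\,j\ell)$ and $(ijk\,|\,\ell)$. Thus Lemma 3 gives

$$\mathbb Ev\lesssim\sqrt{\delta\log N}\,\|T\|_\square+\nu\log N.$$

Next, $\max_i\|M_i\|=\|\sum_j\xi'_jM''_j\|$, where $M''_j$ is block diagonal with the blocks $\tilde T_{ij}$. Both concatenations of the $M''_j$ have squared norm at most $\max_i\sum_j\|\tilde T_{ij}\|_F^2\le4\nu^2$. Hence $\mathbb E\max_i\|M_i\|\lesssim\nu\log N$.

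Altogether, $\mathbb E\|T(\xi,\xi',\cdot,\cdot)\|_\square\lesssim\delta\log N\,\|T\|_\square+\nu\log^2N$. Substituting this in (9) proves the lemma. $\square$

Lemma 4 is useful only if no slice is much larger than the average. We restore this property before each round by dividing large slices into copies. Such an alternation of dividing and sampling goes back to Talagrand [25].

For an integer $b\ge1$, let $\Lambda_b(T)$ be the infimum of $\sum_t\|T_t\|_\square$ over all decompositions $T=\sum_tT_t$ in which each $T_t$ is supported on a box with side lengths at most $b$.

**Theorem 4** *Let $n\ge4$ and $1\le b\le n$. Every array $T$ of order at most four with side lengths at most $n$ satisfies*

$$\Lambda_b(T)\lesssim(n/b)^{3/2}\log^{36}n\;\|T\|_\square.$$

*Proof* By appending modes of length one, we may assume that the order is four. Put $\eta:=1/h$ and $K:=C_0h^3$ for a large absolute integer $C_0$. We use the potential

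$$\Psi(T):=\|T\|_\square+K^4\mu(T).$$

We claim the following. If $T$ has side lengths at most $N$, where $bK^2<N\le n$, then there are arrays $T_t$ with side lengths at most $(1+\eta)^2N/K$ such that

$$\Lambda_b(T)\le\sum_t\Lambda_b(T_t)\qquad\text{and}\qquad\sum_t\Psi(T_t)\le(1+\eta)K^{3/2}\Psi(T).\tag{10}$$

We may assume $T\ne0$. In each mode, replace every index whose slice has Frobenius norm $x$ by $\max\{1,\lceil\eta Nx/\mu(T)\rceil\}$ copies. Divide each entry of $T$ equally among its copies, and call the result $T^*$. Its side lengths are at most $(1+\eta)N$, and its slices have Frobenius norm at most $h\mu(T)/N$. Moreover, $\|T^*\|_\square=\|T\|_\square$ and $\mu(T^*)\le\mu(T)$.

Summing over the copies is a linear map that takes $T^*$ to $T$. It increases neither the norm $\|\cdot\|_\square$ nor the side lengths of a supporting box. Hence $\Lambda_b(T)\le\Lambda_b(T^*)$.

Now give every index of every mode of $T^*$ an independent uniform label in $[K]$. This cuts $T^*$ into $K^4$ subarrays $T_t$, and the first part of (10) holds. Each slice is cut into $K^3$ parts, so the Cauchy–Schwarz inequality gives

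$$\sum_t\mu(T_t)\le K^{3/2}\mu(T).\tag{11}$$

Apply Lemma 4 to $T^*$ with $2N$ in place of $N$, with $\delta=1/K$, and with $\nu=2h\mu(T)$. By Markov's inequality, with probability at least $1/2$,

$$\sum_t\|T_t\|_\square\le C_1\big(Kh\|T\|_\square+K^4h^3\mu(T)\big),\tag{12}$$

where $C_1$ does not depend on $C_0$. Since $N/K>K$, Chernoff's bound shows that some label class has more than $(1+\eta)^2N/K$ indices with probability at most $4K\exp(-\eta^2K/3)$. For large $C_0$, this is less than $1/2$. So there is a labeling that satisfies both (12) and the size bound. For large $C_0$, we also have $C_1h\le\sqrt K$ and $C_1h^3\le\eta K^{3/2}$. Then (11) and (12) imply the second part of (10), which proves the claim.

We apply the claim in rounds to all current arrays. After $a$ rounds, their side lengths are at most $N_a:=n((1+\eta)^2/K)^a$. Stop at the first $a$ with $N_a\le bK^2$. Then $a\le h$ and $N_a\ge b$, so $K^a\le(1+\eta)^{2h}n/b\le8n/b$. By (10) and (2), the total potential is at most

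$$(1+\eta)^aK^{3a/2}\Psi(T)\lesssim(n/b)^{3/2}K^4\|T\|_\square.$$

Finally, cut each remaining array into at most $K^8$ boxes with side lengths at most $b$. No such restriction has a larger norm $\|\cdot\|_\square$ than the array it comes from. Since $K^{12}\lesssim\log^{36}n$, the theorem follows. $\square$

We can now determine the gaps for all numbers of indices.

**Theorem 5** *For all $4\le d\le n$,*

$$\frac{(n/d)^{3/2}}{\log^{7/2}n}\;\lesssim\;\operatorname{gap}(L^n_d)\;\lesssim\;(n/d)^{3/2}\log^{38}n,$$

$$\min\Big\{n,\frac{(n/d)^{3/2}}{\log^{7/2}n}\Big\}\;\lesssim\;\operatorname{gap}(S^n_d)\;\lesssim\;\min\big\{n,\,(n/d)^{3/2}\log^{38}n\big\}.$$

*Proof* The lower bounds follow from Theorem 2 with an empty list of inequalities. By Theorem 3, it remains to prove the upper bound for $L^n_d$.

Let $(s,Z)\in L^n_d$ and $b:=\lfloor d/4\rfloor$. Consider an array $T$ of order four that is supported on a box with side lengths at most $b$. This box involves at most $d$ items. On it, $Z$ is therefore a convex combination of the arrays $(s(\sigma)_{ij}s(\sigma)_{k\ell})$. Observation 1(b) gives

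$$\Big|\sum T_{ijk\ell}Z_{ijk\ell}\Big|\le4h^2\|T\|_\square.$$

The same bound holds for $\sum T_{ij}s_{ij}$ and $\sum T_{ijk}Z_{ijik}$ with arrays of order two and three. In the latter case, the two factors that depend on $i$ multiply to a single vector in $[-1,1]^n$.

Consequently, (4) yields $f(s,Z)-f(z^\circ)\le4h^2(\Lambda_b(A)+\Lambda_b(B)+\Lambda_b(Q))$. By Theorem 4 and Lemma 2, this is $O((n/d)^{3/2}\log^{38}n\;\Delta(f))$. $\square$

For the relaxations used in practice, and well beyond them in the semidefinite case, no logarithmic factors remain.

**Corollary 1** *The following statements hold as $n\to\infty$.*

1. *For fixed $d\ge4$, every $R$ with $L^n_d\subseteq R\subseteq L^n$ has gap $\Theta(n^{3/2})$.*
2. *Let $4\le d\le n^{1/3}/\log^{7/3}n$, and let $H$ be defined by at most $2^n$ valid inequalities. Every $R$ with $S^n_d\cap H\subseteq R\subseteq S^n$ has gap $\Theta(n)$.*
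3. *If $H$ is defined by valid linear inequalities and $\operatorname{gap}(S^n\cap H)=O(1)$, then their number is $2^{\Omega(n^3)}$.*

*In particular, adding all triangle inequalities to $L^n$ or to $S^n$ leaves a gap of $\Theta(n^{3/2})$ or $\Theta(n)$, respectively.*

*Proof* The first two statements follow from Theorems 2 and 3. For the third, Theorem 2 with $d=4$ shows that $2^m$ inequalities leave a gap of $\Omega(n^{3/2}/\sqrt{n+m})$. The final assertion is the case $d=6$. $\square$

## 5 Conclusion

We have determined, up to polylogarithmic factors, the worst-case strength of all inequalities for the QLOP with a given number of distinct indices. Extending the classification in [5] to any fixed number of indices leaves the order of both gaps unchanged. To improve the order of the semidefinite gap in this way, about $n^{1/3}$ indices are necessary and sufficient. The lower bounds apply to every cutting plane method that draws its cuts from the families in Theorem 2, however it separates them.

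These results are asymptotic, and our instances are dense with rewards of both signs. They make no claim about structured cases such as facility layout, about branching, or about formulations with additional variables. We have not optimized the logarithmic factors in Theorem 5, and we do not know whether they can be removed.
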